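\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Q}{\mathfrak{Q}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the quasi-classical Alicki--Fannes--Winter bounds,
with two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one short proof of Shirokov's rank-constrained and energy-constrained
continuity and semicontinuity bounds for almost affine, entropy-bounded
functions on quasi-classical sets of states (Theorems 1 and 2 in
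arXiv:2505.00882). The main bounds are obtained directly for representing
measures at distance \emph{at most} $\eps$, with no monotonicity argument and
no non-decreasing envelopes.

Two clauses of those theorems are false as printed: the refinement by
$[\rho-\sigma]_+$ on a general quasi-classical set, and the semicontinuity
bound for nonnegative suprema of sign-changing functions. We give
counterexamples and prove corrected versions. All the other clauses are proved
in full.
\end{abstract}

\tableofcontents

\section{Introduction}

The method of Alicki, Fannes and Winter \cite{AF,W} turns approximate affinity
of a function $f$ of a quantum state into a continuity bound, that is, an
estimate of $|f(\rho)-f(\sigma)|$ for close states. Shirokov \cite{LCB} adapted
it to \emph{quasi-classical} sets, which consist of all mixtures of a fixed
family of states. On such sets it also gives semicontinuity bounds: estimates of
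$f(\rho)-f(\sigma)$ in which only $\rho$ is constrained. These results were
sharpened in \cite{Note,Sh} by means of a decomposition taken from Audenaert et
al.\ \cite{ABD}. The outcome is Theorems 1 and 2 in \cite{Sh}, which treat the
rank constraint and the energy constraint, respectively.

The proof in \cite{Sh} has two stages. In the first, $\eps$ is exactly the
distance between the measures representing $\rho$ and $\sigma$. The Hahn and
Jordan decompositions give a bound in terms of auxiliary suprema, which are then
estimated for each constraint in turn. The second stage passes to distances at
most $\eps$. It replaces each bound by a non-decreasing majorant, and in the
energy case it relies on the concavity of the maximal entropy function, on the
vanishing of the ground energy and on a monotonicity lemma of Winter
\cite[Corollary 12]{W}.

Our purpose is to shorten this route. We use only the fact that $\rho$ and
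$\sigma$ contain a common state with weight $1-\eps$. This weight need not be
the largest possible, because the mutual singularity of the remaining measures
plays no role in the two theorems. Consequently:
\begin{itemize}
\item the second stage disappears for the main bounds, together with the three
facts it relies on (a one-line version survives only for the corrected
refinement, see Remark \ref{r-env});
\item the Hahn and Jordan theorems and the auxiliary suprema are not needed;
\item both constraints and both kinds of bound follow from the single inequality
(\ref{chain}), which contains no subtraction and so tolerates infinite values.
\end{itemize}
The complete proof consists of Lemma \ref{common} and the proof of Theorem
\ref{main}. About the entropy it uses only additivity on product states and the
inequality $S\leq\ln\rank$. For $\eps>1/2$ the resulting bounds can be smaller
than the corresponding majorants in \cite{Sh}, but this gain is minor.

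Two clauses of the theorems in \cite{Sh} cannot be proved as printed, since they
are false. Theorem \ref{main} contains them in corrected form, and Section 3.3
gives the counterexamples.

The ingredients are known. Applying the two mixing inequalities to
decompositions with a common state is the idea of \cite[Section 1, Case 2]{ABD}
and \cite{Note,Sh}, and we keep it. Common components of probability measures,
maximal or not, go back to Doeblin's coupling method \cite{Lin}, and formula
(\ref{kappa}) is the classical expression for the infimum of two measures
\cite{DS}. Maximal couplings were applied to the continuity of entropy in
\cite{Zh,Sa,W}. An auxiliary state built from the tolerance, and not from the
actual distance, also occurs in the recent proof of the sharp bound for the
conditional entropy by Berta et al.\ \cite{BCK}. That result holds for all
states in finite dimensions, but it is specific to one function and does not
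give the theorems considered here. Our contribution is the observation that a
non-maximal common component proves these theorems in one step.

\section{Preliminaries}

Let $\HH=\HH_{A_1}\otimes\dots\otimes\HH_{A_n}$ be a product of separable
Hilbert spaces and $\St(\HH)$ the set of states on it. We write $S$ for the von
Neumann entropy, $h$ for the binary entropy and $R_{A_k}$ for the marginals of a
positive trace class operator $R$. We put $0\cdot\infty=0$. For a state $\rho$,
the operator $\rho\wedge\eps I=\rho-[\rho-\eps I]_+$ is obtained by replacing
each eigenvalue $x$ of $\rho$ with $\min\{x,\eps\}$.

\medskip
\noindent\textbf{Functions.} Fix $m\leq n$ and put
$C_m(\rho)=\sum_{k=1}^mS(\rho_{A_k})$. Let $\St_0\subseteq\St(\HH)$ be convex.
As in \cite{Sh}, the class $L=L^m_n(C,D|\St_0)$ consists of the functions
$f:\St_0\to(-\infty,+\infty]$ such that
\begin{align}
f(p\rho+(1-p)\sigma)&\geq pf(\rho)+(1-p)f(\sigma)-a\,h(p),\label{conc}\\
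f(p\rho+(1-p)\sigma)&\leq pf(\rho)+(1-p)f(\sigma)+b\,h(p),\label{conv}\\
-c^-C_m(\rho)&\leq f(\rho)\leq c^+C_m(\rho)\label{size}
\end{align}
for all $\rho,\sigma\in\St_0$ and $p\in[0,1]$. The constants $a,b,c^\pm\geq0$
may depend on $f$ and satisfy $a+b=D$ and $c^-+c^+=C$.

The class $\widehat L$ consists of the pointwise infima and suprema of nonempty
families in $L$. Let $\widehat L_+$ be the subclass arising from families of
nonnegative functions. It contains every nonnegative function in $L$ and every
nonnegative infimum of functions in $L$.

\medskip
\noindent\textbf{Quasi-classical sets.} Let $(X,\FF)$ be a measurable space and
$\tilde\omega:X\to\St(\HH)$ a measurable map that is Pettis integrable with
respect to every probability measure. For a finite measure $\mu$ put
$\Omega(\mu)=\int_X\tilde\omega(x)\mu(dx)$. The quasi-classical set $\Q$
consists of the states $\Omega(\mu)$, where $\mu$ is a probability measure. The
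set $\St_0$ will be assumed to have the property
\begin{equation}\label{her}
\varrho\in\Q\cap\St_0,\quad\tau\in\Q,\quad c\tau\leq\varrho\ \text{ for some }c>0
\quad\Longrightarrow\quad\tau\in\St_0 .
\end{equation}
For probability measures $\mu$ and $\nu$ we use the standard definitions
\[
\TV(\mu,\nu)=\sup_{V\in\FF}|\mu(V)-\nu(V)|,\qquad
[\mu-\nu]_+(U)=\sup_{V\in\FF}\,(\mu-\nu)(U\cap V).
\]

\medskip
\noindent\textbf{Constraints.} Let $H_{A_1},\dots,H_{A_m}$ be positive, possibly
unbounded, operators on $\HH_{A_1},\dots,\HH_{A_m}$. For a nonzero positive
trace class operator $R$ and $E\geq0$ define the following quantities in
$[0,+\infty]$:
\begin{gather*}
d(R)=\prod_{k=1}^m\rank R_{A_k},\qquad e(R)=\sum_{k=1}^m\Tr H_{A_k}R_{A_k},\\
F(E)=\sup\{S(\theta)\,|\,\theta\in\St(\HH_{A_1\dots A_m}),\ e(\theta)\leq E\},
\qquad F(+\infty)=+\infty .
\end{gather*}
The function $F$ is denoted by $F_{H_m}$ in \cite{Sh}. To treat both constraints
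together, we fix either of the two definitions
\begin{equation}\label{M}
M_\eps(R)=\ln d(R)\qquad\text{or}\qquad M_\eps(R)=F(e(R)/\eps).
\end{equation}

In \cite{Sh} each $H_{A_k}$ has lowest eigenvalue $0$ and satisfies
$\Tr e^{-sH_{A_k}}<+\infty$ for all $s>0$. Under these conditions $F(E)$ is
finite and $\eps F(E/\eps)\to0$ as $\eps\to0$ for every finite $E$, which makes
the energy bounds useful. The proof of Theorem \ref{main} does not use these
conditions.

\section{The quasi-classical technique via a common component}

\subsection{Basic lemma}

\begin{lemma}\label{common}
Let $\St_0$ have property (\ref{her}). Let $\rho=\Omega(\mu)$ and
$\sigma=\Omega(\nu)$ be states in $\Q\cap\St_0$ with $\TV(\mu,\nu)\leq\eps$,
where $\eps\in(0,1]$. Then there are states $\alpha,\beta,\omega$ in
$\Q\cap\St_0$ such that
\begin{equation}\label{dec}
\rho=\eps\alpha+(1-\eps)\omega,\qquad\sigma=\eps\beta+(1-\eps)\omega .
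\end{equation}
If $\TV(\mu,\nu)=\eps$, they can be chosen so that
$\eps\alpha=\Omega([\mu-\nu]_+)$.
\end{lemma}

\begin{proof}
Put $\kappa=\mu-[\mu-\nu]_+$, that is,
\begin{equation}\label{kappa}
\kappa(U)=\inf_{V\in\FF}\{\mu(U\setminus V)+\nu(U\cap V)\}\geq0 .
\end{equation}
The choices $V=\emptyset$ and $V=X$ give $\kappa\leq\mu$ and $\kappa\leq\nu$.
The function $\kappa$ is additive, since $V$ can be chosen independently on
disjoint sets. Being dominated by $\mu$, it is countably additive. Its total
mass is $\kappa(X)=1-\TV(\mu,\nu)\geq1-\eps$.

If $\eps=1$, take $\alpha=\omega=\rho$ and $\beta=\sigma$. Otherwise put
$\lambda=\kappa/\kappa(X)$. Then $(1-\eps)\lambda\leq\kappa$, so
\[
\omega=\Omega(\lambda),\qquad
\alpha=\Omega\Big(\frac{\mu-(1-\eps)\lambda}{\eps}\Big),\qquad
\beta=\Omega\Big(\frac{\nu-(1-\eps)\lambda}{\eps}\Big)
\]
are states in $\Q$. They satisfy (\ref{dec}), and hence lie in $\St_0$ by
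(\ref{her}). If $\TV(\mu,\nu)=\eps$, then $\kappa(X)=1-\eps$, and in both cases
$\eps\alpha=\Omega(\mu-\kappa)$.
\end{proof}

\subsection{General result}

\begin{theorem}\label{main}
Let $\St_0$ be a convex set with property (\ref{her}). Let $\rho=\Omega(\mu)$
and $\sigma=\Omega(\nu)$ be states in $\Q\cap\St_0$ with $\TV(\mu,\nu)\leq\eps$,
where $\eps\in(0,1]$. Let $M_\eps$ be either of the functions in (\ref{M}).

\smallskip\noindent\textup{A)} If $f\in\widehat L$ and
$M=\max\{M_\eps(\rho),M_\eps(\sigma)\}$ is finite, then
\begin{equation}\label{A}
|f(\rho)-f(\sigma)|\leq C\eps M+Dh(\eps).
\end{equation}

\noindent\textup{B)} If $f\in\widehat L_+$, then
\begin{equation}\label{B}
f(\rho)\leq f(\sigma)+C\eps M_\eps(R)+Dh(\eps)
\end{equation}
for each of the following operators $R$ for which $M_\eps(R)$ is finite:
\begin{itemize}
\item[\textup{(i)}] $R=\rho$;
\item[\textup{(ii)}] $R=\rho\wedge\eps I$, if the states in $\Q$ commute with
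each other;
\item[\textup{(iii)}] $R=\Omega([\mu-\nu]_+)$, if $\TV(\mu,\nu)=\eps$.
\end{itemize}
\end{theorem}

\begin{remark}\label{r-dict}
The first choice in (\ref{M}) gives Theorem 1 in \cite{Sh}, and the second gives
Theorem 2, apart from the two corrections explained in Section 3.3. Indeed, in
the notation of \cite{Sh},
\[
d(\rho)=d_m(\rho),\qquad e(\rho)=mE(\rho),\qquad
e(\rho\wedge\eps I)=m(E(\rho)-E_\eps(\rho)),
\]
and $e(\rho)\leq mE$ implies $F(e(\rho)/\eps)\leq F(mE/\eps)$ by the definition
of $F$. The omitted case $\eps=0$ means that $\rho=\sigma$.

For $\TV(\mu,\nu)\leq\eps$, the statements in \cite{Sh} replace either the whole
bound or the function $h$ by its envelope
$\phi^\uparrow(\eps)=\sup_{t\leq\eps}\phi(t)$. In parts A, B(i) and B(ii) these
versions follow from ours because $\phi\leq\phi^\uparrow$. For B(iii) see Remark
\ref{r-env}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
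For every state $\tau$ and positive trace class operator $R$,
\begin{equation}\label{dom}
\eps\tau\leq R\quad\Longrightarrow\quad C_m(\tau)\leq M_\eps(R).
\end{equation}
Indeed, the state $\tau_{A_1}\otimes\dots\otimes\tau_{A_m}$ has entropy
$C_m(\tau)$, rank $d(\tau)\leq d(R)$ and energy $e(\tau)\leq e(R)/\eps$.

Let $f\in L$ and take $\alpha,\beta,\omega$ from Lemma \ref{common}. Applying
(\ref{conv}) to the decomposition of $\rho$ and then (\ref{conc}) to that of
$\sigma$, we get
\begin{equation}\label{chain}
\begin{aligned}
f(\rho)+\eps f(\beta)
&\leq\eps f(\alpha)+(1-\eps)f(\omega)+\eps f(\beta)+b\,h(\eps)\\
&\leq\eps f(\alpha)+f(\sigma)+Dh(\eps).
\end{aligned}
\end{equation}

A) Since $\eps\alpha,\eps\rho\leq\rho$ and $\eps\beta,\eps\sigma\leq\sigma$, it
follows from (\ref{size}) and (\ref{dom}) that the values of $f$ at
$\alpha,\rho,\beta,\sigma$ lie in $[-c^-M,c^+M]$. So (\ref{chain}) gives
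$f(\rho)\leq f(\sigma)+C\eps M+Dh(\eps)$, and the same holds with $\rho$ and
$\sigma$ exchanged.

B) Let $f\geq0$. In each case $\eps\alpha\leq R$. For (i) and (iii) this is
contained in Lemma \ref{common}. For (ii) it follows by reading
$\eps\alpha\leq\rho$ and $\eps\alpha\leq\eps I$ in a common eigenbasis of
$\alpha$ and $\rho$. Thus $f(\alpha)\leq CM_\eps(R)$ by (\ref{size}) and
(\ref{dom}). As $f(\beta)\geq0$, (\ref{chain}) gives (\ref{B}).

Finally, an inequality $f(\rho)\leq f(\sigma)+K$ with $K$ independent of $f$
passes to infima and suprema, as do the bounds $|f(\rho)|,|f(\sigma)|\leq CM$ in
part A. This extends A to $\widehat L$ and B to $\widehat L_+$.
\end{proof}

\begin{remark}
Property (\ref{her}) serves only to place $\alpha,\beta,\omega$ in $\St_0$.
Remarks 5 and 7 in \cite{Sh} assume instead that $\St_0$ contains the states
$\alpha_t,\beta_t,\omega$ constructed for $t=\TV(\mu,\nu)\in(0,1)$. This
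suffices here too, by the convexity of $\St_0$: for $t\leq\eps<1$ we have
$\eps\alpha=t\alpha_t+(\eps-t)\omega$ and $\eps\beta=t\beta_t+(\eps-t)\omega$,
while for $\eps=1$ no assumption is needed.
\end{remark}

\subsection{The two corrections}

In the following examples each system has an orthonormal basis
$\{|j\rangle\}_{j\geq0}$. We take $m=1$ and
$H_{A_1}=\sum_jj|j\rangle\langle j|$, for which
$F(E)=(E+1)\ln(E+1)-E\ln E$. We also take $X=\{0,1\}$ and $\St_0=\Q$, so that
(\ref{her}) holds. Put $\pi=\frac12(|0\rangle\langle0|+|1\rangle\langle1|)$.

Theorems 1B and 2B in \cite{Sh} state case (iii) with the operator
$[\rho-\sigma]_+$ in place of $\Omega([\mu-\nu]_+)$. These operators differ in
general, and the printed statement fails.

\begin{example}
Let $n=1$, $\tilde\omega(0)=|1\rangle\langle1|$ and $\tilde\omega(1)=\pi$. The
set $\Q$ consists of the states $\rho_p=p\pi+(1-p)|1\rangle\langle1|$,
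$p\in[0,1]$. The function $f(\rho_p)=p\ln2$ is affine, and $0\leq f\leq S$ by
the concavity of $S$. Hence $f\in L^1_1(1,0|\St_0)$.

For $\rho=\rho_\eps$ and $\sigma=\rho_0$ we have $\TV(\mu,\nu)=\eps$ and
$f(\rho)-f(\sigma)=\eps\ln2>0$. But
$[\rho-\sigma]_+=\frac\eps2|0\rangle\langle0|$ has rank $1$ and energy $0$. So
the printed rank and energy bounds, and their envelopes, all equal $0$.
\end{example}

\begin{remark}\label{r-env}
The corrected clause also holds in both envelope forms used in \cite{Sh}. Let
$R=\Omega([\mu-\nu]_+)$ and $0<t=\TV(\mu,\nu)\leq\eps$. Case (iii) gives the
bound $CtM_t(R)+Dh(t)$, which is at most its own envelope at $\eps$. It is also
at most $C\eps M_\eps(R)+Dh^\uparrow(\eps)$ once we know that
$tM_t(R)\leq\eps M_\eps(R)$. In the rank case this is clear. In the energy case
assume, as in \cite{Sh}, that there is a state $\theta_0$ of zero energy. If
$e(\theta)\leq e(R)/t$, then $\frac t\eps\theta+(1-\frac t\eps)\theta_0$ has
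energy at most $e(R)/\eps$ and, by concavity, entropy at least
$\frac t\eps S(\theta)$, as required.
\end{remark}

Theorems 1B and 2B in \cite{Sh} are also stated for all nonnegative functions in
$\widehat L$. Besides $\widehat L_+$, this includes nonnegative suprema of
functions that take negative values. For these the statement fails.

\begin{example}
Let $n=2$ and $\tilde\omega(0)=\rho=\pi\otimes|0\rangle\langle0|$. Let
$\tilde\omega(1)=\Phi$ be the projector onto the vector
$N^{-1/2}\sum_{j=1}^N|j\rangle\otimes|j\rangle$. The conditional entropy
$S(A_1|A_2)_\tau=S(\tau)-S(\tau_{A_2})$ satisfies (\ref{conc})--(\ref{size})
with $a=0$ and $b=c^\pm=1$ (see \cite{W,QC}), and so does the zero function.
Hence $f=\max\{0,S(A_1|A_2)\}$ is a nonnegative function in $\widehat L$ with
$C=2$ and $D=1$.

Put $\sigma=(1-\eps)\rho+\eps\Phi$, so that $\TV(\mu,\nu)=\eps$. Since
$\rho_{A_2}$ and $\Phi_{A_2}$ have orthogonal supports,
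\[
S(A_1|A_2)_\sigma=(1-\eps)\ln2-\eps\ln N .
\]
For $N\geq2^{1/\eps}$ we get $f(\rho)-f(\sigma)=\ln2$. The printed bounds are
$2\eps\ln2+h(\eps)$ and $2\eps F(1/(2\eps))+h(\eps)$. They do not depend on $N$
and are less than $\ln2$ for small $\eps$.
\end{example}

\section{Application to commuting states}

For commuting states the representing measures can be removed from the
statement, and the refinement by $[\rho-\sigma]_+$ is valid
(cf.\ Corollaries 1 and 2 in \cite{Sh}).

\begin{corollary}\label{comm}
Let $\St_0$ be a convex set that contains, together with any state $\varrho$,
all states that commute with $\varrho$ and are dominated by a multiple of
$\varrho$. Let $\rho,\sigma\in\St_0$ be commuting states with
$\frac12\|\rho-\sigma\|_1\leq\eps$, where $\eps\in(0,1]$. Then part A of Theorem
\ref{main} holds, and part B holds with $R=\rho$ and with $R=\rho\wedge\eps I$.
If $\frac12\|\rho-\sigma\|_1=\eps$, part B also holds with $R=[\rho-\sigma]_+$.
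\end{corollary}

\begin{proof}
Let $\{\varphi_x\}_{x\in X}$ be a common eigenbasis of $\rho$ and $\sigma$. Put
$\tilde\omega(x)=|\varphi_x\rangle\langle\varphi_x|$, and let $\mu$ and $\nu$ be
the distributions of eigenvalues. Then the states in $\Q$ commute, property
(\ref{her}) holds, $\TV(\mu,\nu)=\frac12\|\rho-\sigma\|_1$ and
$\Omega([\mu-\nu]_+)=[\rho-\sigma]_+$.
\end{proof}

\begin{example}
The mutual information $I(A_1\!:\!A_2)$ is a nonnegative function in
$L^1_2(2,2|\St(\HH))$ \cite[Section 4.2]{QC}. By Corollary \ref{comm}, commuting
states with $\frac12\|\rho-\sigma\|_1\leq\eps$, $\eps\in(0,1]$, satisfy
\[
I(A_1\!:\!A_2)_\rho\leq I(A_1\!:\!A_2)_\sigma
+2\eps\min\{\ln\rank\rho_{A_1},\,F(E/\eps)\}+2h(\eps),
\]
where $E=\Tr H_{A_1}\rho_{A_1}$. These are the semicontinuity bounds of Example
1 in \cite{Sh}, with $h$ in place of $h^\uparrow$.
\end{example}

\end{document}
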